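\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\zsw}{\zeta_{\mathrm{sw}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Limits of Switching Policies in Real-Time Remote Estimation with Hybrid ARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that uses hybrid automatic repeat request (HARQ) must choose, after each failure, between repeating an old estimate and sending a fresh one. Huang \emph{et al.} stated that the policy minimizing the long-term mean squared error (MSE) always has a switching structure. We show that this is false in general and determine how much of it can be kept. Consider a static channel whose error probability is positive, decreases at the first retransmission and never increases afterwards. A switching policy is optimal for every linear plant \emph{if and only if} all retransmissions have the same error probability. For geometrically decaying error probabilities, the loss from switching is unbounded. Over $n$-dimensional plants that meet the stability condition of Huang \emph{et al.}, the worst ratio of the best switching MSE to the optimal MSE is $e^{\Theta(n^2)}$. For scalar plants with a growing unstable pole, we find the exact leading term of the logarithm of the optimal MSE and prove that no switching policy attains it. We also extend the positive result to Markov channels in which retransmitting multiplies the error probability by a fixed factor.
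\end{abstract}

\section{Introduction}
The error of a remote estimator that tracks an unstable process grows quickly with the age of its latest information. HARQ makes a retransmission more likely to succeed than a first attempt, but what it delivers is older. Huang \emph{et al.}~\cite{Huang,HuangICC} formulated this choice as a Markov decision process (MDP), whose state consists of the number of attempts made and the age of information (AoI) at the receiver. They gave a sufficient condition for a bounded MSE. They also stated that the optimal policy is of \emph{switching type}: a single monotone boundary separates the states that retransmit from those that do not \cite[Theorems~2 and~4]{Huang}. This structure is the basis of their low-storage implementation, and their myopic policy shares it.

Later work has treated other HARQ schemes~\cite{Nadeem} and closed-loop control~\cite{Soleymani}. The closest structural results concern preemption in status-update systems~\cite{Wang}, since abandoning a HARQ packet is a form of preemption. For a linear age cost, Banerjee and Ulukus~\cite{Banerjee} proved a threshold structure in the receiver's age under assumptions on the iterates of value iteration. Li, \.Ince and Uysal~\cite{Li} proved that a threshold on the packet's age is optimal for every nondecreasing cost when service times are exponential. Liyanaarachchi, Ulukus and Akar~\cite{Liyan} pointed out that general service times can call for several thresholds. To our knowledge, these works neither identify the HARQ schemes for which the switching structure holds for all plants nor quantify the worst-case loss from imposing it.

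We therefore ask: when is it safe to search only among switching policies, and how much can be lost otherwise? Our contributions are as follows.
\begin{itemize}
\item For a static channel with positive, nonincreasing error probabilities (Assumption~\ref{as:g}), we prove that switching is optimal for all plants exactly when the error probability is constant from the first retransmission on. For every other such scheme, there is a plant that meets the stability condition of~\cite{Huang} and has no optimal switching policy.
\item For the geometric error model of~\cite{HuangICC,Ceran} and scalar plants with a growing pole, we find the exact exponent of the optimal MSE and prove a strictly larger lower bound for switching policies. For the same model and $n$-dimensional plants that meet the stability condition, the worst-case MSE ratio is $e^{\Theta(n^2)}$.
\item For Markov channels with positive transition probabilities, we prove that switching is optimal when retransmitting multiplies the error probability by a fixed factor.
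\end{itemize}

Section~\ref{sec:model} describes the system. Section~\ref{sec:control} formulates the problem and collects three tools. Sections~\ref{sec:static} and~\ref{sec:markov} treat the static and Markov channels, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\emph{Notations:} $\rho(\A)$ is the spectral radius, $\|\cdot\|_F$ is the Frobenius norm, $1[\cdot]$ is an indicator, and $[x]_+=\max\{x,0\}$. $\mathbb{N}$ is the set of positive integers.

\section{System Model}\label{sec:model}
We use the model of~\cite{Huang}.

\subsection{Dynamic Process and Estimation}
A \emph{plant} is a system
\begin{equation}
\mathbf{x}_{k+1}=\A\mathbf{x}_k+\mathbf{w}_k,\qquad \mathbf{y}_k=\mathbf{C}\mathbf{x}_k+\mathbf{v}_k,
\end{equation}
with $\mathbf{x}_k\in\mathbb{R}^n$, $\rho(\A)>1$, and independent white Gaussian noises of covariances $\mathbf{Q}_w,\mathbf{Q}_v\succ0$. The sensor runs a steady-state Kalman filter with error covariance $\bar{\mathbf{P}}_0$. Let $f(\mathbf{X})=\A\mathbf{X}\A^T+\mathbf{Q}_w$ and $\mathbf{\Sigma}=f(\bar{\mathbf{P}}_0)-\bar{\mathbf{P}}_0\succeq0$. When the AoI is $q$, the receiver's MSE is
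\begin{equation}\label{eq:cost}
c(q)=\Tr f^q(\bar{\mathbf{P}}_0)=\Tr\bar{\mathbf{P}}_0+\sum_{i=0}^{q-1}\|\A^i\mathbf{\Sigma}^{1/2}\|_F^2,
\end{equation}
which is positive and nondecreasing in $q$.

\subsection{HARQ over a Static Channel}
The $r$th attempt of a packet fails with probability $g(r)$, given that the earlier attempts failed. Write $p=g(1)$ and $F(r)=g(1)\cdots g(r)$, with $F(0)=1$. For the static channel we assume the following throughout.

\begin{assumption}\label{as:g}\normalfont
$1>g(1)>g(2)\ge g(3)\ge\cdots$, and $g(r)>0$ for all $r$.
\end{assumption}

Monotonicity of $g$ is standard~\cite{Ceran}. It is stronger than the requirement $g(r)<g(1)$, $r\ge2$, of~\cite{Huang}, so our counterexamples also meet that requirement.

The state is $(r,q)$ with $1\le r\le q$, where $r$ counts the attempts of the latest packet and $q$ is the AoI. Action $0$ sends a new packet. It leads to $(1,1)$ with probability $1-p$ and to $(1,q+1)$ otherwise. Action $1$ retransmits. It leads to $(r+1,r+1)$ with probability $1-g(r+1)$ and to $(r+1,q+1)$ otherwise. The states with $r=q$ are those that follow an acknowledgment (ACK), and there the action must be $0$. The initial state is $(1,1)$.

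\subsection{Performance Metric}
The long-term MSE of a policy $\pi$ is
\begin{equation}
J(\pi)=\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\E[c(q_k)].
\end{equation}
Let $\zeta^*$ be its infimum over all policies of the MDP, including randomized and history-dependent ones. The sufficient stability condition of \cite[Theorem~1]{Huang} here reads
\begin{equation}\label{eq:stab}
g(2)\rho^2(\A)<1.
\end{equation}

\section{Transmission Control: Analysis and Problem Formulation}\label{sec:control}
\subsection{Problem Formulation}
By a stationary policy we mean a deterministic map from states to actions. Following~\cite{Huang}, it is a \emph{switching policy} if, within the state space and for all $z\in\mathbb{N}$,
\begin{itemize}
\item[(i)] $\pi(r,q)=0$ implies $\pi(r+z,q)=0$, and
\item[(ii)] $\pi(r,q)=1$ implies $\pi(r,q+z)=1$.
\end{itemize}
Let $\zsw$ be the infimum of $J$ over switching policies. Our problem is to compare $\zsw$ with $\zeta^*$. One non-monotone optimal action would not settle this, because actions in transient states do not affect $J$.

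\subsection{Cutoffs and Plans}
We describe policies by cutoffs, as in the theory of restarts~\cite{Luby}. Under a stationary policy, a packet that starts when the AoI is $d$ is allowed
\begin{equation}
\ell(d)=\inf\{r\ge1:\pi(r,d+r)=0\}\in\mathbb{N}\cup\{\infty\}
\end{equation}
attempts. Property (ii) implies that \emph{$\ell(d)$ is nondecreasing}. Our lower bounds use no other property of switching policies.

A \emph{plan} $\sigma=(\ell_1,\ell_2,\dots)$ lists the cutoffs of successive packets until the next success. Entries after the first $\infty$ are irrelevant, and the plan that never restarts is written $\infty$. Plans form a compact space in the product topology. Let $T$ be the number of slots up to and including the success, and let $U\le T$ be the AoI just after it. Since $F(k+l)\le F(k)F(l)$, every plan satisfies
\begin{equation}\label{eq:tail}
F(k)\le\Prob_\sigma[T>k]\le p^k.
\end{equation}

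\subsection{Three Tools}
From any state, two consecutive successes lead to $(1,1)$. This has probability at least $\delta=(1-p)^2$ under every policy. Fix $\lambda_0>1$ with $\lambda_0^2(1-\delta)<1$, which implies $p\lambda_0<1$. For a sequence $c$, let $\|c\|=\sup_q|c(q)|\lambda_0^{-q}$. The first two lemmas adapt standard MDP arguments~\cite{Puterman,Sennott}, and they allow costs that do not come from a plant.

\begin{lemma}\label{lem:erg}\normalfont
Let $c\ge0$. Each stationary policy has a unique stationary law $\mu_\pi$, with $\mu_\pi(1,1)\ge\delta$ and $J(\pi)=\mu_\pi(c)$. The infimum $\zsw$ is attained. If $\pi_N$ is a stationary optimal policy for the cost $\min\{c,N\}$ and the discount factor $1-1/N$, then every pointwise limit point of $(\pi_N)$ attains $\zeta^*$.
\end{lemma}

\begin{lemma}\label{lem:bell}\normalfont
There is a constant $K$ such that $\E[\lambda_0^{q_k}]\le K$ for all $k$ and all policies. For each $c$ with $\|c\|<\infty$, there is a sequence $V$ with $V(1)=0$ and $\|V\|<\infty$ such that
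\begin{equation}\label{eq:bell}
V(d)=\min_\sigma\Phi(d,\sigma),\qquad
\Phi(d,\sigma)\triangleq\E_\sigma\Big[\sum_{k=0}^{T-1}\big(c(d+k)-\zeta^*\big)+V(U)\Big].
\end{equation}
The map $c\mapsto(\zeta^*,V)$ is Lipschitz in $\|\cdot\|$. If an optimal stationary policy starts packets at age $d$ with positive stationary probability, then the plan it follows from $d$ minimizes $\Phi(d,\cdot)$.
\end{lemma}

\begin{lemma}\label{lem:real}\normalfont
Let $c\ge0$ be nondecreasing and constant for $q\ge N$. There are plants of dimension $N+1$ with $\rho^2(\A)=\lambda_0$ whose costs are arbitrarily close to $c$ in $\|\cdot\|$. These costs tend to infinity with $q$.
\end{lemma}
\begin{proof}
See Appendix A for all three lemmas.
\end{proof}

\section{Optimal Policy: Static Channel}\label{sec:static}
\subsection{Optimal Policy: Condition for the Switching Structure}

\begin{theorem}\label{th:iff}\normalfont
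Let Assumption~\ref{as:g} hold.
\begin{itemize}
\item[(a)] If $g(r)=g(2)$ for all $r\ge2$, then every plant has an optimal switching policy.
\item[(b)] Otherwise, there is a plant with $g(1)\rho^2(\A)<1$ for which $\zeta^*<\zsw<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is the one-state case of Theorem~\ref{th:markov}. For part (b), see Appendix B.
\end{proof}

\begin{remark}
The plant in (b) satisfies \eqref{eq:stab}, so Theorem~2 of~\cite{Huang} is false as stated. Its proof applies a monotonicity theorem for totally ordered state spaces to one coordinate of $(r,q)$ while fixing the other, but the transitions change both coordinates.
\end{remark}

The failure has a simple cause. When later attempts keep getting more reliable, there can be a best age at which to commit to one long packet. A sensor just below that age should cut its current packet short in order to restart there. Its cutoff then decreases as the AoI grows.

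\subsection{Optimal Policy: The Exact Exponent for Scalar Plants}
In Theorem~\ref{th:iff}(b) the plant may have a high dimension, and the gap may be small. We now obtain large gaps for the geometric model~\cite{HuangICC,Ceran}
\begin{equation}\label{eq:geo}
g(r)=p\,h^{r-1},\qquad p,h\in(0,1).
\end{equation}

\begin{theorem}\label{th:scalar}\normalfont
Fix $p$ and $h$ in \eqref{eq:geo}. Consider the scalar plant with $\A=\sqrt\lambda$ and $\mathbf{C}=\mathbf{Q}_w=\mathbf{Q}_v=1$. As $\lambda\to\infty$,
\begin{align}
\ln\zeta^*&=\Big(1-\frac{1}{8(2\sqrt2-1)}+o(1)\Big)\frac{\ln^2\lambda}{\ln(1/h)},\label{eq:opt}\\
\ln\zsw&\ge\big(0.949-o(1)\big)\frac{\ln^2\lambda}{\ln(1/h)}.\label{eq:sw}
\end{align}
The constant in \eqref{eq:opt} is $0.9316\ldots$, so $\zsw/\zeta^*$ grows faster than every power of $\lambda$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
The constant in \eqref{eq:opt} is approached by rules that are easy to store. Let $L=\ln\lambda/(2\ln(1/h))$ and $\theta=1-1/\sqrt2$. The sensor abandons a packet exactly when the AoI equals one of $\lceil L\rceil,\lceil\theta L\rceil,\dots,\lceil\theta^kL\rceil$. The excess in the constant is $O(\theta^{2k})$.
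\end{remark}

\subsection{Switching Policies: The Worst-Case Loss}
The plants in Theorem~\ref{th:scalar} have a finite optimal MSE, but they violate the sufficient condition \eqref{eq:stab} when $\lambda$ is large. Imposing that condition does not bound the loss.

\begin{theorem}\label{th:dim}\normalfont
Fix $p$ and $h$ in \eqref{eq:geo}. Let $\Gamma_n$ be the supremum of $\zsw/\zeta^*$ over $n$-dimensional plants satisfying \eqref{eq:stab}. There is a constant $K'=K'(p,h)$ such that, for all sufficiently large $n$,
\begin{equation}
h^{-n^2/400}\le\Gamma_n\le e^{K'n^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
The myopic policy of \cite[Proposition~2]{Huang} satisfies (ii), so the lower bounds in Theorems~\ref{th:scalar} and~\ref{th:dim} apply to it. These are asymptotic results. They do not contradict the good performance reported for the particular numerical examples of~\cite{Huang}.
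\end{remark}

\section{Optimal Policy: Markov Channel}\label{sec:markov}
Let the channel state $i\in\{1,\dots,B\}$ follow a Markov chain with positive transition probabilities, and let the sensor observe it. As in~\cite{Huang}, the MDP state is $(\mathbf{\Omega},q,i)$. The vector $\mathbf{\Omega}$ counts how often the latest packet has met each channel state, so $r=\|\mathbf{\Omega}\|_1$. A new packet fails with probability $\tilde g(\mathbf{0},i)$ and a retransmission with probability $\tilde g(\mathbf{\Omega},i)$. A switching policy satisfies (ii), and satisfies (i) in each coordinate of $\mathbf{\Omega}$, for every fixed $i$. The system starts in a fixed state with $q=1$.

Theorem~4 of~\cite{Huang} asserts this structure in general. By Theorem~\ref{th:iff}, it already fails for $B=1$. It does hold in the following case, for which Assumption~\ref{as:g} is not needed.

\begin{theorem}\label{th:markov}\normalfont
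Suppose that, for some $\eta\in[0,1)$, we have $\tilde g(\mathbf{0},i)=\Lambda'_i\in(0,1)$ and $\tilde g(\mathbf{\Omega},i)=\eta\Lambda'_i$ for all $i$ and all $\mathbf{\Omega}\neq\mathbf{0}$. Then every plant has an optimal switching policy.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}
In the error formulas of~\cite{Huang}, the probability that two attempts both fail does not depend on the order of their channel states. If also $\tilde g(\mathbf{\Omega},i)=\Lambda_i$ for all $\mathbf{\Omega}\ne\mathbf{0}$, then $\Lambda'_i\Lambda_j=\Lambda'_j\Lambda_i$, so a common factor $\eta$ exists automatically. The case $\eta=0$ is the high-SNR scenario of~\cite{Huang}, where the restriction to thresholds is therefore justified.
\end{remark}

\section{Conclusions}\label{sec:con}
Among static HARQ schemes satisfying Assumption~\ref{as:g}, switching is optimal for all plants exactly when all retransmissions are equally reliable. With geometric error probabilities, it can lose an unbounded factor, even for scalar plants. We have not determined the exact constant in \eqref{eq:sw}, nor a necessary and sufficient condition for Markov channels. We also have no such condition for non-monotone $g$, which finite-blocklength approximations can produce.

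\section*{Appendix A: Proofs of Lemmas~\ref{lem:erg}--\ref{lem:real}}
\emph{Lemma~\ref{lem:erg}.} The two-step bound $\delta$ is a Doeblin condition. Hence $\mu_\pi$ is unique, $\mu_\pi(1,1)\ge\delta$, and the law at time $k$ is within $(1-\delta)^{\lfloor k/2\rfloor}$ of $\mu_\pi$ in total variation. That law is also bounded above by $\mu_\pi/\delta$. So $J(\pi)=\mu_\pi(c)$, by dominated convergence if $\mu_\pi(c)<\infty$ and by Fatou's lemma otherwise.

The law at time $k$ depends on finitely many actions, so $\mu_\pi$ is continuous under pointwise convergence of policies. Thus $J$ is lower semicontinuous, and it attains its minimum on the compact set of switching policies.

Let $\pi_N\to\pi$ along a subsequence, and fix $M$. By uniform ergodicity, $\mu_\pi(\min\{c,M\})$ is the limit of the normalized discounted costs of $\pi_N$ for $\min\{c,M\}$. For $N\ge M$, each of these is at most the normalized discounted cost of an arbitrary policy $\pi'$ for $c$. The limit superior of the latter is at most $J(\pi')$, by the Abelian inequality. Letting $M\to\infty$ gives $J(\pi)\le J(\pi')$.

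\emph{Lemma~\ref{lem:bell}.} The AoI grows by at most one per slot, and $2j$ consecutive slots avoid $(1,1)$ with probability at most $(1-\delta)^j$. This gives the moment bound. With $\tau\ge1$ the first positive time at $(1,1)$, it also gives
\begin{equation}\label{eq:cycle}
\E_{(r,q)}\sum_{k<\tau}\lambda_0^{q_k}\le K_0\lambda_0^q
\end{equation}
for all policies and a constant $K_0$.

Define $H_z(r,q)=\inf_\pi\E_{(r,q)}\sum_{k<\tau}(c(q_k)-z)$. The function $z\mapsto H_z(1,1)$ is continuous with slope at most $-1$, so it has a unique zero $\zeta$. Put $H=H_\zeta$ and $V(d)=H(d,d)$. By \eqref{eq:cycle}, $|H(r,q)|=O(\|c\|\lambda_0^q)$, and $(\zeta,V)$ is Lipschitz in $c$. Conditioning on the first step gives
\[
H(r,q)=c(q)-\zeta+\min_a\E[H(\text{next state})\mid(r,q),a].
\]
Telescope this equation and use the moment bound. It follows that $J(\pi)-\zeta$ is the long-run mean amount by which the actions of $\pi$ miss the minimum. Hence $\zeta=\zeta^*$, and an optimal stationary policy attains the minimum at every state of positive stationary probability. Iterating the equation up to the first success gives \eqref{eq:bell} and the last claim. The remainder in this iteration vanishes, and $\Phi(d,\cdot)$ is continuous, because $p\lambda_0<1$.

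\emph{Lemma~\ref{lem:real}.} Put $c(0)=0$. After an arbitrarily small change of $c$, we may assume that $u_i=c(i+1)-c(i)>0$ for $0\le i<N$. Let $\mathbf{S}$ act on the basis $\mathbf{e}_0,\dots,\mathbf{e}_{N-1}$ by $\mathbf{S}\mathbf{e}_i=\sqrt{u_{i+1}/u_i}\,\mathbf{e}_{i+1}$ for $i<N-1$, and $\mathbf{S}\mathbf{e}_{N-1}=\mathbf{0}$. Take
\[
\A=\mathbf{S}\oplus\sqrt{\lambda_0},\qquad \mathbf{C}=\mathbf{I},\qquad \mathbf{Q}_w=u_0\mathbf{e}_0\mathbf{e}_0^T+\epsilon\mathbf{I},\qquad\mathbf{Q}_v=\epsilon\mathbf{I}.
\]
The filter has a steady state with $\bar{\mathbf{P}}_0\preceq\epsilon\mathbf{I}$. Therefore
\[
\Tr f^q(\bar{\mathbf{P}}_0)=\sum_{i<q}u_0\|\mathbf{S}^i\mathbf{e}_0\|_2^2+O(\epsilon\lambda_0^q)=c(q)+O(\epsilon\lambda_0^q),
\]
with a constant independent of $\epsilon$ and $q$. The last coordinate contributes at least $\epsilon\lambda_0^{q-1}$, so the cost tends to infinity. \hfill$\square$

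\section*{Appendix B: Proof of Theorem~\ref{th:iff}(b)}
For a function $\varphi$ of the plan, write
\[
\partial\varphi=\min_{\sigma:\,\ell_1\ge2}\varphi(\sigma)-\min_{\sigma:\,\ell_1=1}\varphi(\sigma).
\]
Call a cost \emph{inverting} if $\partial\Phi(d,\cdot)<0<\partial\Phi(d',\cdot)$ for some $d<d'$. The proof has four steps: 1) reduction to finding an inverting cost, 2) reduction to a problem with one deadline, 3) properties of that problem, and 4) the choice of parameters.

\textbf{Step 1.} Suppose some nonnegative, nondecreasing, eventually constant cost is inverting. By Lemma~\ref{lem:bell}, being inverting is an open condition in $\|\cdot\|$. Lemma~\ref{lem:real} then gives a plant with $\rho^2(\A)=\lambda_0<1/p$ whose cost is inverting and tends to infinity. All its policies have finite MSE. Suppose that a switching policy is optimal for it.

If the cutoffs $\ell(\cdot)$ are bounded, they eventually equal some $\bar\ell$. The all-failure path from $(1,1)$ starts packets at arbitrarily large ages $b$, each with positive stationary probability. By Lemma~\ref{lem:bell}, the plan $\bar\sigma=(\bar\ell,\bar\ell,\dots)$ minimizes $\Phi(b,\cdot)$ for all large such $b$. But \eqref{eq:tail} gives
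\[
\Phi(b,\bar\sigma)-\Phi(b,\infty)\ge F(\bar\ell)\big(p-g(\bar\ell+1)\big)c(b+\bar\ell+1)-O(1)\to\infty,
\]
a contradiction.

So the all-failure path uses arbitrarily large or infinite cutoffs. Since $0<g(j)<1$, a success at exactly the $j$th attempt has positive probability for each $j$. Packets therefore start at \emph{every} age with positive stationary probability. Lemma~\ref{lem:bell} now forces $\ell(d)\ge2$ and $\ell(d')=1$, contradicting monotonicity. As $\zsw$ is attained, $\zsw>\zeta^*$.

\textbf{Step 2.} Fix an integer $m\ge2$, to be chosen in Step 3. For $s\in[0,1]$, let
\[
c_s(q)=(1-s)1[q\ge2]+s1[q\ge m],
\]
and let $(\zeta_s,V_s)$ be given by Lemma~\ref{lem:bell}. For $d\ge m$, the function $\Phi(d,\cdot)$ of this cost equals
\[
R_s(\sigma)=(1-\zeta_s)\E_\sigma[T]+\E_\sigma[V_s(U)].
\]
Define $S_t(\sigma)=\sum_{k\ge t}\Prob_\sigma[T>k]$, and abbreviate $S_t(\infty)=\sum_{k\ge t}F(k)$ as $\bar S_t$.

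Now consider the cost $c_s(q)+W1[q\ge D]$ with $W>0$. As $D\to\infty$, it tends to $c_s$ in $\|\cdot\|$. By Lemma~\ref{lem:bell} and \eqref{eq:tail}, its function $\Phi(D-t,\cdot)$ tends uniformly to $R_s+WS_t$ for each fixed $t$. It thus suffices to find $s$, $W$ and $t>t'$ with
\begin{equation}\label{eq:goal}
\partial(R_s+WS_t)<0<\partial(R_s+WS_{t'}).
\end{equation}

\textbf{Step 3.} Let $\xi_\ell(s)=R_s(\infty)-R_s(\ell,\infty)$. These functions are continuous in $s$, and they tend to zero uniformly as $\ell\to\infty$. For a plan with $\ell_1,\dots,\ell_k$ finite, put $P_i=\prod_{j<i}F(\ell_j)$ and $b_i=\sum_{j<i}\ell_j$. Conditioning on the successive failures gives
\begin{equation}\label{eq:word}
R_s(\infty)-R_s(\ell_1,\dots,\ell_k,\infty)=\sum_{i=1}^kP_i\,\xi_{\ell_i}(s).
\end{equation}
By \eqref{eq:tail}, any plan beginning with $\ell_1,\dots,\ell_k$ satisfies
\begin{equation}\label{eq:prefix}
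S_t(\sigma)\ge P_{k+1}\bar S_{t-b_{k+1}}\qquad(t\ge b_{k+1}),
\end{equation}
with equality if $\ell_{k+1}=\infty$. We need three facts.

\emph{(F1) For every $s$, the plan $\infty$ does not minimize $R_s$, and some $\xi_\ell(s)$ is positive.} The policy that never retransmits shows that $\zeta_s\le p<1$. Let $\sigma^*$ minimize $R_s$. Since $V_s(j)=R_s(\sigma^*)$ for $j\ge m$,
\[
R_s(\infty)-R_s(m,\sigma^*)\ge(1-\zeta_s)F(m)>0.
\]
The plans in \eqref{eq:word} are dense and $R_s$ is continuous, which gives the second claim.

\emph{(F2) $\xi_1(0)>0$, and $\xi_\ell(0)\le g(2)\xi_1(0)$ for $\ell\ge2$.} For $s=0$ we have $\zeta_0=p$, because $\Prob[q_k=1]\le1-p$ for $k\ge1$. Moreover, $V_0(j)$ equals a constant $v$ for $j\ge2$. Let $T_{\rm new}\le T$ count the first attempts. Then $\Prob[U=1]=(1-p)\E[T_{\rm new}]$, so $R_0=v+(1-p)\E[T-vT_{\rm new}]$. The equation $\min R_0=v$ forces $v=1$. Counting retransmissions now gives
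\[
\xi_\ell(0)=(1-p)\big(\bar S_\ell-F(\ell)\bar S_1\big).
\]
In particular $\xi_1(0)=(1-p)^2\bar S_1>0$. Monotonicity of $g$ gives $\bar S_\ell\le F(\ell)\bar S_1/p$, and hence $\xi_\ell(0)\le F(\ell)\xi_1(0)/p$.

\emph{(F3) $\xi_1(1)<0$ if $m$ is large.} As $m\to\infty$, we have $\|c_1\|\to0$, so $R_1(\sigma)\to\E_\sigma[T]$. Hence $\xi_1(1)\to(1-p)\bar S_0-1$, which is negative since $\bar S_0<\sum_{k\ge0}p^k$. We fix such an $m$.

\textbf{Step 4.} Let $\gamma=\lim_rg(r)$. By hypothesis, $\gamma<g(2)$.

\underline{Case $\gamma=0$.} By (F2) and (F3), $\xi_1$ has a smallest zero $s^*\in(0,1)$. At $s^*$, the best improvement over $R_{s^*}(\infty)$ by a plan with $\ell_1=1$ is $p$ times the best improvement overall. The latter is positive by (F1), so $\partial R_{s^*}<0$. Choose $s$ slightly below $s^*$, so that $\partial R_s<0<\xi_1(s)$.

Put $W_t=(\bar S_{t-1}\bar S_{t-2})^{-1/2}$. Since $\bar S_{t-1}/\bar S_{t-2}\to0$, we have $W_t\bar S_{t-1}\to0$ and $W_t\bar S_{t-2}\to\infty$. Thus $R_s+W_tS_t$ tends to $R_s(\infty)-\xi_1(s)$ at the plan $(1,\infty)$. For any fixed $M$, by \eqref{eq:prefix}, it tends uniformly to infinity on plans with $2\le\ell_1\le M$. On plans with $\ell_1>M$, it is at least $R_s(\infty)-\xi_1(s)/2$ once $M$ is large.

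Hence $\partial(R_s+W_{t'}S_{t'})>0$ for some $t'$. Fix $W=W_{t'}$. As $t\to\infty$, we have $\partial(R_s+WS_t)\to\partial R_s<0$. This proves \eqref{eq:goal}.

\underline{Case $\gamma>0$.} Let $\kappa_\ell=F(\ell)/\gamma^\ell$. Then
\begin{equation}\label{eq:kappa}
1<\kappa_1<\kappa_2\le\kappa_3\le\cdots,
\end{equation}
where $\kappa_1<\kappa_2$ is exactly the hypothesis $\gamma<g(2)$. Put $\kappa(\ell_1,\dots,\ell_k,\infty)=\prod_{i\le k}\kappa_{\ell_i}$, and $\kappa(\sigma)=\infty$ if all entries of $\sigma$ are finite. For $Y>0$, define
\[
\varphi_{s,Y}(\sigma)=R_s(\sigma)-R_s(\infty)+Y\big(\kappa(\sigma)-1\big).
\]

We have $\bar S_{t+1}/\bar S_t\to\gamma$. By \eqref{eq:prefix}, $\liminf_tS_t(\sigma_t)/\bar S_t\ge\kappa(\sigma)$ whenever $\sigma_t\to\sigma$. For a fixed plan, $S_t(\sigma)/\bar S_t\to\kappa(\sigma)$. Since the sets $\{\ell_1=1\}$ and $\{\ell_1\ge2\}$ are compact, the minima over them converge. Thus, with $W_t=Y/\bar S_t$,
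\[
\partial(R_s+W_tS_t)\to\partial\varphi_{s,Y},\qquad
\partial(R_s+W_tS_{t+1})\to\partial\varphi_{s,\gamma Y}.
\]
It remains to find $s$ and $Y$ with $\partial\varphi_{s,\gamma Y}<0<\partial\varphi_{s,Y}$.

Let $Y_\ell(s)=\xi_\ell(s)/(\kappa_\ell-1)$. Using \eqref{eq:word} and telescoping the product $\kappa(\sigma)$,
\begin{equation}\label{eq:phi}
\varphi_{s,Y}(\ell_1,\dots,\ell_k,\infty)=\sum_{i=1}^kP_i(\kappa_{\ell_i}-1)\big(Y\gamma^{-b_i}-Y_{\ell_i}(s)\big).
\end{equation}
The function $\bar Y(s)=\sup_{\ell\ge2}Y_\ell(s)$ is continuous and nonnegative, because $Y_\ell\to0$ uniformly. By (F2), $Y_1(0)>\bar Y(0)$. By (F3), $Y_1(1)<\bar Y(1)$. Let $s^*$ be the first point at which the two agree, and let $Y^*$ be their common value. By (F1), $Y^*>0$, so $Y^*=Y_{\ell^*}(s^*)$ for some finite $\ell^*\ge2$.

Let $s\uparrow s^*$ and take $Y=(Y_1(s)+\bar Y(s))/2$. Eventually
\[
\bar Y(s)<Y<Y_1(s)<Y/\gamma.
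\]
Every term of \eqref{eq:phi} is then nonnegative if $\ell_1\ge2$, whereas $\varphi_{s,Y}(1,\infty)<0$. So $\partial\varphi_{s,Y}>0$.

Now replace $Y$ by $\gamma Y$ in \eqref{eq:phi}, and consider plans with $\ell_1=1$. The first term tends to $-(\kappa_1-1)(1-\gamma)Y^*$. The second is at least $p(\kappa_1-1)(Y-Y_1(s))$, which tends to zero. All later terms are nonnegative. On the other hand,
\[
\varphi_{s,\gamma Y}(\ell^*,\infty)\to-(\kappa_{\ell^*}-1)(1-\gamma)Y^*,
\]
which is strictly smaller by \eqref{eq:kappa}. So $\partial\varphi_{s,\gamma Y}<0$ for $s$ close to $s^*$, and \eqref{eq:goal} follows. \hfill$\square$

\section*{Appendix C: Proof of Theorem~\ref{th:scalar}}
Put
\[
\beta=\tfrac12\ln\tfrac1h,\qquad L=\frac{\ln\lambda}{4\beta},\qquad\theta=1-\frac1{\sqrt2},\qquad
\omega=\frac12\sum_{i\ge0}\theta^{2i}=\frac1{2\sqrt2-1}=0.5469\ldots
\]
Then $F(r)=e^{-\beta r^2+O(r)}$, and $\lambda^{q-1}\le c(q)\le2\lambda^q$ for $\lambda\ge2$. Define $\chi(\pi)=\ln J(\pi)/(\beta L^2)$, and note that $\beta L^2=\ln^2\lambda/(8\ln(1/h))$. By Lemma~\ref{lem:erg}, it suffices to consider stationary policies. We show that $\inf_\pi\chi(\pi)\to8-\omega$, and that $\chi\ge8-0.408-o(1)$ for switching policies.

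\textbf{Step 1: Upper bound.} Fix $k$, and let $L_i=\lceil\theta^iL\rceil$ for $0\le i\le k$. Use the policy that sends a new packet after an ACK or when the AoI equals some $L_i$, and retransmits otherwise. Let $\nu(d)$ be the stationary probability that a packet starts at age $d$ in a given slot, and let $\bar\nu_i=\sum_{d\ge L_i}\nu(d)$.

A packet that starts below $L_i$ has a cutoff smaller than $L_i$. A start at an age $d\notin\{L_0,\dots,L_k\}$ requires a success at attempt $d$. Hence, for such $d$,
\begin{equation}\label{eq:nu}
\nu(d)\le\bar\nu_iF(d-1)\quad\text{if }d>L_i.
\end{equation}
Consider the sequence of starting ages, and let $i<k$. It enters $[L_i,\infty)$ only when a packet started in $[L_{i+1},L_i)$ is abandoned. From any age in $[L_i,\infty)$, it leaves that set with probability at least $1-p$. The entry and exit rates are equal, so
\[
(1-p)\bar\nu_i\le\bar\nu_{i+1}\Big(F(L_i-L_{i+1})+\sum_{L_{i+1}<d<L_i}F(d-1)F(L_i-d)\Big)\le\bar\nu_{i+1}e^{-\beta L_i^2/2+O(L)}.
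\]
Here we used $(1-\theta)^2=1/2$ and $d^2+(L_i-d)^2\ge L_i^2/2$. As $\bar\nu_k\le1$, it follows that $\bar\nu_0\le e^{-\beta L^2\omega(1-\theta^{2k})+O(L)}$.

Completing the square gives
\begin{equation}\label{eq:Z}
Z(\lambda)\triangleq\sum_{t\ge0}F(t)\lambda^t=e^{4\beta L^2+O(L)}.
\end{equation}
Also $\lambda^{L_0}=e^{4\beta L^2+O(L)}$. By \eqref{eq:nu},
\[
J\le c(L_0)+2Z(\lambda)\sum_{d\ge L_0}\nu(d)\lambda^d\le c(L_0)+2\bar\nu_0Z(\lambda)\big(\lambda^{L_0}+\lambda Z(\lambda)\big).
\]
So $\chi\le8-\omega(1-\theta^{2k})+o(1)$, and $k$ is arbitrary.

\textbf{Step 2: Paths.} Fix a stationary policy. From now on, measure ages, cutoffs and durations in units of $L$ slots. A \emph{path} is a finite sequence of transmission outcomes starting from $(1,1)$. Its \emph{weight} is the sum of the squared durations of its packets.

Each path below has $O(L)$ slots and is built in a number of stages that does not depend on $L$. Rounding to whole slots, and treating the initial age as zero, therefore changes its final age and weight by $O(1/L)$, uniformly in the policy. We absorb these errors into $o(1)$.

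A packet occupying $j$ slots contributes a probability factor of at least $(1-p)p^je^{-\beta j^2}$. So such a path of weight $w$ has probability at least $e^{-\beta L^2w-O(L)}$. Since $\mu_\pi(1,1)\ge\delta$, if it ends at age $x$, then
\begin{equation}\label{eq:path}
\chi\ge4x-w-o(1).
\end{equation}
Appending failures for a duration $t$ from the start of a packet adds at most $t^2$ to the weight, whatever the cutoffs are.

\emph{Claim.} Suppose that age $z$ is reached with weight at most $w$, and let $x>z$. Then at least one of the following holds.
\begin{itemize}
\item[(A)] Age $x$ is reached with weight at most $w+(x-z)^2$.
\item[(B)] Some $d\le z$ has $\ell(d)>x-z$. Moreover, for each $j\in(0,x-z]$, a path of weight at most $w+j^2$ ends with an ACK at age $j$.
\end{itemize}
To see this, let $d\le z$ be the starting age of the current packet, with $d=z$ after an ACK. Then $\ell(d)\ge z-d$, and the weight before this packet is at most $w-(z-d)^2$. If $\ell(d)>x-z$, letting this packet succeed after duration $j$ gives (B). Otherwise, let every attempt fail until age $x$. The numbers $\ell(d)$ and $x-d-\ell(d)$ lie in $[z-d,x-z]$ and have the same sum as the endpoints of that interval. Their squares thus sum to at most $(z-d)^2+(x-z)^2$, which gives (A).

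\textbf{Step 3: Lower bound for all policies.} Apply the claim with $z=\theta x$. In case (A), reaching $x$ adds at most $x^2/2$ to the weight. In case (B), take $j=x/2$ and append failures for a duration $x/2$. This also reaches $x$ and adds at most $x^2/2$.

Failures alone reach age $\theta^kx$ with weight at most $\theta^{2k}x^2$. Applying the preceding step $k$ times shows that, for any fixed $x,\epsilon>0$,
\begin{equation}\label{eq:reach}
\text{age $x$ is reached with weight at most }(\omega+\epsilon)x^2.
\end{equation}

Next, suppose that age $1$ is reached with weight at most $w$, and apply the claim with $z=1$ and $x=3$. Case (A) reaches age $3$ with weight at most $w+4$. Case (B), with $j=2$ followed by failures for a duration $2$, reaches age $4$ with weight at most $w+8$. In both cases, \eqref{eq:path} gives
\begin{equation}\label{eq:one}
\chi\ge8-w-o(1).
\end{equation}
Together with \eqref{eq:reach} and Step 1, this proves \eqref{eq:opt}.

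\textbf{Step 4: Lower bound for switching policies.} Use \eqref{eq:reach} at age $0.46$, and apply the claim with $z=0.46$ and $x=1$. For small $\epsilon$,
\[
w_1\triangleq(\omega+\epsilon)(0.46)^2+(0.54)^2<0.408.
\]
In case (A), \eqref{eq:one} gives $\chi\ge8-w_1-o(1)$.

In case (B), a packet starts at age $0.54$ after a path of weight at most $w_1$. Since cutoffs are nondecreasing, its cutoff $\ell$ is at least $0.54$. If $\ell\ge2$, let it succeed after duration $2$, and append failures for a duration $2$. This reaches age $4$ with weight at most $w_1+8$, so $\chi\ge8-w_1-o(1)$. If $\ell<2$, let the packet fail completely, and append failures for a duration $2$. Then
\[
\chi+o(1)\ge4(2.54+\ell)-(w_1+\ell^2+4)=6.16+(4\ell-\ell^2)-w_1>8-w_1,
\]
because $4\ell-\ell^2\ge1.868$ on $[0.54,2]$. As $(8-0.408)/8=0.949$, this proves \eqref{eq:sw}. \hfill$\square$

\section*{Appendix D: Proof of Theorem~\ref{th:dim}}
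\emph{Lower bound.} In the notation of Appendix C, take $L=(n-1)/5$, $\lambda=e^{4\beta L}$ and $c(q)=\lambda^{\min\{q,n-1\}}$. The paths used there end at ages of at most $4.54L+O(1)<n-1$. So the lower bound for switching policies holds for this cost. The upper bound of Step 1 holds as well, since $c(q)\le\lambda^q$.

By Lemma~\ref{lem:real}, there is an $n$-dimensional plant satisfying \eqref{eq:stab} whose cost is within $1$ of $c$ in $\|\cdot\|$. By Lemma~\ref{lem:bell}, this changes each $J(\pi)$ by at most $K$. Hence
\[
\ln\Gamma_n\ge\big(\omega-0.408-o(1)\big)\frac{(n-1)^2}{50}\ln\frac1h\ge\frac{n^2}{400}\ln\frac1h
\]
for large $n$.

\emph{Upper bound.} Let $\bar\rho=g(2)^{-1/2}$ and $z_i=\|\A^i\mathbf{\Sigma}^{1/2}\|_F$. By \eqref{eq:stab} and the Cayley--Hamilton theorem, $z_i\le(1+\bar\rho)^n\max_{j<i}z_j$ for $i\ge n$. For $j<n$, \eqref{eq:cost} gives $z_j^2\le c(n)$. Therefore
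\[
c(q)\le(q+1)(1+\bar\rho)^{2nq}c(n)\le\lambda_n^q\,c(n),\qquad\lambda_n\triangleq2(1+\bar\rho)^{2n}.
\]
The policy that always retransmits after a failure is a switching policy, and it has $\nu(d)\le F(d-1)$. By \eqref{eq:Z},
\[
\zsw\le c(n)\lambda_nZ(\lambda_n)^2=c(n)e^{O(n^2)}.
\]
Under any stationary policy, $n-1$ consecutive failures from $(1,1)$ have probability at least $F(n-1)$, by \eqref{eq:tail}. Thus $\zeta^*\ge\delta F(n-1)c(n)=c(n)e^{-O(n^2)}$. \hfill$\square$

\section*{Appendix E: Proof of Theorem~\ref{th:markov}}
The initial state is reached from every state in two steps with a probability bounded away from zero, under every policy. So Lemma~\ref{lem:erg} holds with the same proof. A pointwise limit of switching policies is a switching policy. It therefore suffices to treat a bounded nondecreasing cost $c$ and a discount factor $\alpha<1$.

The values depend on $\mathbf{\Omega}$ only through $r$. Let $V(q,i)$ be the value after an ACK, and $H_r(q,i)$ the value after a failed $r$th attempt. With $\E_i$ denoting expectation over the next channel state $j$, define
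\begin{align*}
Q_0(q,i)&=\E_i\big[(1-\Lambda'_i)V(1,j)+\Lambda'_iH_1(q+1,j)\big],\\
Q_r(q,i)&=\E_i\big[(1-\eta\Lambda'_i)V(r+1,j)+\eta\Lambda'_iH_{r+1}(q+1,j)\big],\qquad r\ge1.
\end{align*}
Value iteration, started from zero, replaces $V$ by $c+\alpha Q_0$ and $H_r$ by $c+\alpha M_r$, where $M_r=\min\{Q_0,Q_r\}$. We run it for all $r,q\ge1$. This does not alter the values at actual states, which depend only on other actual states.

Let $\Delta$ be the forward difference in $q$. We claim that every iterate satisfies, for $1\le r\le r'$,
\begin{equation}\label{eq:inv}
\Delta V\ge0,\qquad H_r\le H_{r'},\qquad0\le\eta\,\Delta H_{r'}\le\Delta H_r\le\Delta H_{r'}.
\end{equation}
This holds initially. If it holds for one iterate, then $Q_r\le Q_{r'}$ and
\[
0\le\eta\,\Delta Q_0\le\Delta Q_r\le\Delta Q_{r'}\le\Delta Q_0.
\]
The advantage of retransmitting, $G_r=Q_0-Q_r$, therefore satisfies
\begin{equation}\label{eq:G}
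G_r\ge G_{r'},\qquad\Delta G_r\ge\Delta G_{r'}\ge0.
\end{equation}
The function $[\cdot]_+$ is nondecreasing, convex and $1$-Lipschitz. Hence $\Delta G_r\ge\Delta[G_r]_+\ge\Delta[G_{r'}]_+\ge0$. Since $M_r=Q_0-[G_r]_+$, we obtain
\[
\eta\,\Delta Q_0\le\Delta Q_r\le\Delta M_r\le\Delta M_{r'}\le\Delta Q_0.
\]
Together with $M_r\le M_{r'}$ and $\Delta c\ge0$, this gives \eqref{eq:inv} for the next iterate.

Passing to the limit, \eqref{eq:G} holds for the optimal discounted values. The policy that retransmits exactly when $r<q$ and $G_r(q,i)>0$ is discount-optimal, and \eqref{eq:G} shows that it satisfies (i) and (ii). \hfill$\square$

\end{document}
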